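# One Prediction per Instance: The Computational Price of Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed learning to defer (L2D) system usually observes one prediction per instance, and must pay for it by letting that expert decide the case. We determine the rate at which a polynomial-time system can learn under this restriction, for teams whose specialties are described by a linear router with a margin. Over $T$ batches, unlimited computation achieves regret logarithmic in $T$. Under a standard lattice assumption, the optimal polynomial-time regret exponent is exactly $1/2$ when only the specialist can be right, and exactly $2/3$ when the experts are noisy. A period of random assignment followed by deployment attains both exponents. We also determine how they change with spare human capacity. The first case gives a negative answer to the question, left open by Kakade, Shalev-Shwartz and Tewari in 2008, of whether efficient algorithms for separable bandit multiclass classification can match the mistake bounds of inefficient ones. Finally, for noiseless teams and every class of routers, we prove unconditionally that the efficient regret exponent is $0$, $1/2$ or $1$, and we characterize each case.

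## 1 Introduction

In human-AI collaboration (HAIC), an assignment system decides whether each instance goes to a classifier or to one of several people. Learning to defer trains this system from data [3, 4], often assuming that every expert has made a prediction on every training instance. With the FiFAR dataset, Alves et al. [1] drew attention to two facts of deployment: each instance is seen by one expert, and each expert has limited capacity in each batch. In their scenario, cases are assigned at random for several months, an assignment system is trained on the logs, and it is then deployed.

Random assignment is costly, since it sends real cases to unsuitable reviewers. It is natural to ask whether an adaptive system could avoid this cost. Statistically it can. We show that computationally it cannot, even when a linear router describes the team perfectly.

In our model each instance has one specialist, who is right with probability $a$. Everyone else is right with probability $b<a$. Table 1 gives the regret over $T$ batches, omitting factors polynomial in the problem size. *Spare capacity* is a budget of extra predictions that do not affect any decision.

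**Table 1.** Regret for linear routers. The polynomial-time exponents are optimal under Assumption 1.

| Team | Unlimited computation | Polynomial time | Polynomial time, spare capacity $T^q$ |
|---|---|---|---|
| $b=0$ | $O(\log T)$ | $T^{1/2}$ | $T^{\min\{1/2,\;1-q\}}$ |
| $0<b<a<1$ | $O(\log T)$ | $T^{2/3}$ | $T^{\min\{2/3,\;1-q/2\}}$ |

The upper bounds adapt known algorithms. Our main contribution is the matching lower bounds (Theorem 1). They apply to every polynomial-time system, whatever its model class, surrogate loss or exploration rule, and they hold for i.i.d. instances.

We then consider arbitrary classes of routers for noiseless teams (Theorem 2). An exponent below $1/2$ is possible exactly when each expert's specialty can be learned efficiently from that expert's outcomes alone. Structure that is learnable only at the level of the team gives exponent $1/2$.

## 2 Background and Related Work

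### 2.1 Current L2D Methods

L2D was introduced by Madras et al. [3]. Consistent surrogate losses are known for one expert [4] and for several [5]. Alves et al. [2] give a consistent method that uses one prediction per instance and respects capacity constraints. Recent work studies online deferral with varying or congested experts [7, 8]. Mozannar et al. [6] prove that finding a good linear classifier-rejector pair is hard even with complete data. In our setting, the Perceptron learns the router as soon as the specialists are revealed, so the difficulty comes from the feedback.

### 2.2 Classification with Bandit Feedback

With noiseless experts and batches of size one, our problem is bandit multiclass classification. For $K$ classes separable with margin $\gamma$, the Banditron of Kakade et al. [9] makes $O(\sqrt T)$ mistakes, while an inefficient algorithm makes $\tilde O(K/\gamma^2)$ [10]. Beygelzimer et al. [11] identify closing this gap as a key question left open in [9]. Their efficient algorithm has the superpolynomial mistake bound

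$$\min\big\{2^{\tilde O(K\log^2(1/\gamma))},\;2^{\tilde O(\sqrt{1/\gamma}\,\log K)}\big\}.$$

They also prove hardness of finding a consistent linear classifier, and a lower bound for algorithms that ignore negative feedback. Neither result covers general algorithms. Agarwal and Manwani [12] adapt the Banditron to noisy feedback.

Mousavi-Hosseini and Erdogdu [13] describe a policy-gradient guarantee as answering the efficiency question in [11]. We do not compare their protocol in detail, but the accounting of feedback is decisive. Theorem 1 excludes a polynomial mistake bound when the label tested is the label charged, whereas one uncharged test per round permits such a bound.

Theorem 2 resembles the statistical trichotomy for apple tasting [14], although its middle case is defined by computation.

### 2.3 Hardness of Learning

Klivans and Sherstov [15] encoded lattice problems using parallel slabs, each defined by a quadratic inequality. This idea was developed further in [16, 17], and we use it. Removing small noise by rounding is due to Banerjee et al. [18].

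Diakonikolas et al. [19] showed that efficient statistical query algorithms need order $1/\varepsilon^2$ examples to learn a noisy halfspace. Such a bound does not by itself give regret $T^{2/3}$, because a deferral system gets up to $T\gg1/\varepsilon^2$ free observations of its default decision-maker. We make those observations useless and simultaneously hide the signal in the costly ones. To do so, we use two families of slabs with slightly different periods, and a simulator that selects between them according to the system's action.

## 3 Expert Model and HAIC Scenario

### 3.1 Decision Generation

The team has $K$ decision-makers, called experts, one of which may be a classifier. Instances are i.i.d. from an unknown distribution $\nu$ on the unit ball of $\mathbb R^d$. An unknown *router* $r$ names the specialist for each instance. It is *linear with margin* $\gamma$ if there are vectors $w_1,\dots,w_K$ with $\sum_j\|w_j\|^2\le1$ such that, almost surely,

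$$w_{r(x)}\cdot x\ \ge\ w_j\cdot x+\gamma\qquad\text{for all }j\ne r(x).$$

Expert $r(x)$ is right with probability $a$, and each other expert with probability $b$, independently. Here $0\le b<a\le1$ are known rational constants. We treat two regimes, and set

$$\theta=1\ \text{ if } b=0,\qquad\qquad \theta=\tfrac12\ \text{ if } 0<b<a<1 .$$

### 3.2 Definition of Capacity Constraints

Instances arrive in $T$ batches of size $B$. In batch $t$, expert $j$ can decide at most $H_{t,j}\ge1$ instances, where $\sum_jH_{t,j}\ge B$. The system sees the whole batch and assigns each instance to one expert, within these limits.

At the same time it may request extra predictions from other experts, at most $Q$ in total over all batches. It then learns whether each requested prediction, including the assigned ones, was right. The case $Q=0$ is one prediction per instance. The case $B=1$, $Q=0$, $(a,b)=(1,0)$ is the protocol of [9, 11].

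### 3.3 Evaluating Assignments

An instance is *misrouted* if it is not assigned to its specialist. The *regret* is the expected number of misrouted instances, minus the expected number under the best feasible assignment of each batch. The expected number of excess errors is $a-b$ times the regret.

Let $N=d+K+B+1/\gamma$. A system is *efficient* if it runs in time $\mathrm{poly}(N,T)$. An exponent $\alpha\ge0$ is *attainable* if some efficient system has regret at most $\mathrm{poly}(N)\,T^\alpha$ in every scenario.

### 3.4 Hardness Assumption

Let $s$ be a uniformly random unit vector in $\mathbb R^n$. A *continuous learning with errors* (CLWE) sample is

$$\big(g,\ \sqrt n\,\langle s,g\rangle+\beta e \bmod 1\big),\qquad g\sim\mathcal N(0,I_n),\quad e\sim\mathcal N(0,1).$$

We call the second component the *phase*. In a *null* sample, the phase is uniform and independent of $g$.

**Assumption 1.** *For every constant $c>0$ and $\beta=n^{-c}$, no polynomial-time algorithm distinguishes CLWE samples with a common $s$ from null samples with non-negligible advantage.*

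Bruna et al. [20] prove this unless polynomial-time quantum algorithms can approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization our frequency is $\sqrt{2\pi n}$, above the required $2\sqrt n$. See [21] for classical reductions from LWE to CLWE. As is customary for CLWE, we suppress the rounding of real numbers to polynomially many bits.

## 4 Analysis

### 4.1 Baselines

Given proposed specialists $\hat r$ for a batch, a *plug-in assignment* gives each expert as many of the instances proposed for them as capacity allows. The remaining instances fill the remaining slots. This maximizes agreement with $\hat r$, so its regret is at most twice the number of instances with $\hat r\ne r$. Since $H_{t,j}\ge1$, any one chosen instance can be guaranteed its proposed specialist.

We also use the fact that the multiclass Perceptron, given the labels $r(x)$, makes at most $2/\gamma^2$ updates (see [11]).

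**Proposition 1 (unlimited computation).** *With $Q=0$, some system has regret at most $B^2K^2\ln(KBT+1)/(\gamma^2(a-b)^2)$.*

*Proof.* We use the covering argument of [22, 10]. A list of at most $2/\gamma^2$ position-label pairs defines a labeling rule: run the Perceptron, overriding its label and updating at the listed positions. There are at most $R=(KBT+1)^{2/\gamma^2}$ rules. Condition on the sequence of instances. One rule labels all of them correctly.

Maintain a Bayesian posterior over rules, starting from the uniform distribution. In each batch, let $\hat r$ be the plurality labels under the posterior. Choose one instance uniformly, use a plug-in assignment that gives it its proposed specialist, and update the posterior on that outcome only.

Suppose that the chosen instance has $\hat r\ne r$. Its true success probability is $b$, while the predicted probability is at least $b+(a-b)/K$. The expected sum of the KL divergences between true and predicted outcomes is at most $\ln R$. By Pinsker's inequality, this situation occurs at most $K^2\ln R/(2(a-b)^2)$ times in expectation. A batch with positive regret contributes at most $B$, and produces this situation with probability at least $1/B$. ∎

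**Proposition 2 (random assignment, then deployment).** *With $Q=0$, the exponent $1/(1+\theta)$ is attainable. With $Q=\lfloor T^q\rfloor$ and $q\in[0,1]$, the exponent $1-\theta q$ is also attainable.*

*Proof.* In each of the first $m$ batches, show the first instance $x_t$ to a uniformly random expert $I_t$. Let $Y_t\in\{0,1\}$ indicate that the expert is right. We maintain a matrix $W_t$, with $W_1=0$, and the router $r_t(x)=\arg\max_j(W_tx)_j$. Put

$$E_m=\sum_{t\le m}\mathbb E\,\nu(r_t\ne r).$$

If $b=0$, then $Y_t=1$ reveals $r(x_t)$, and we take a Perceptron step. This happens with probability $a/K$, independently of $x_t$. Hence $E_m\le2K/(a\gamma^2)$.

If $b>0$, use the Banditron-type update [9, 12]

$$W_{t+1}=W_t+U_t,\qquad U_t=\Big(K\,\frac{Y_t-b}{a-b}\,\mathbf e_{I_t}-\mathbf e_{r_t(x_t)}\Big)x_t^\top .$$

Given $x_t$ and the past, $U_t$ has mean $(\mathbf e_{r(x_t)}-\mathbf e_{r_t(x_t)})x_t^\top$. This mean has nonpositive inner product with $W_t$. Its inner product with the true weight matrix is at least $\gamma\mathbf 1\{r_t(x_t)\ne r(x_t)\}$. Also $\|U_t\|_F\le G:=1+K/(a-b)$. Therefore

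$$\gamma E_m\le\mathbb E\|W_{m+1}\|_F\le G\sqrt m.$$

In both regimes, $E_m/m\le\mathrm{poly}(N)\,m^{-\theta}$. After batch $m$, use plug-in assignments for a uniformly chosen $r_t$.

If $Q=0$, assign $x_t$ to $I_t$ and complete the batch arbitrarily. The regret is at most $Bm+2BTE_m/m$, and we take $m=\lceil T^{1/(1+\theta)}\rceil$. With spare capacity, take $m=Q$, obtain $Y_t$ as an extra prediction, and use the plug-in assignment for $r_t$ in batch $t\le m$. The regret is then at most $2BTE_m/m$. ∎

### 4.2 Results

Our main result is that Proposition 2 cannot be improved.

**Theorem 1.** *Under Assumption 1, with spare capacity $Q=\lfloor T^q\rfloor$ and $q\in[0,1]$, the smallest attainable exponent for linear routers with a margin is*

$$\alpha^*=\min\Big\{\frac1{1+\theta},\ 1-\theta q\Big\}.$$

*With $Q=0$ it is $1/(1+\theta)$. The lower bounds hold already for $B=1$.*

The proof covers any polynomially bounded batch size and any efficiently computable human capacities, provided that the classifier can take a whole batch. Taking $B=1$, $Q=0$ and $(a,b)=(1,0)$ gives the following.

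**Corollary 1.** *Under Assumption 1, for every $c>0$, no efficient algorithm for bandit multiclass classification with margin $\gamma$ makes at most $\mathrm{poly}(d,K,1/\gamma)\,T^{1/2-c}$ mistakes in expectation, even on i.i.d. data.*

For the second result, keep $B=1$, $Q=0$ and $(a,b)=(1,0)$. Let $\mathcal R=(\mathcal R_N)$ be any class of routers $\{0,1\}^N\to[K]$ with $K\le N$. The distribution $\nu$ is arbitrary.

Call $\mathcal R$ *jointly learnable* if an algorithm, given i.i.d. pairs $(x,r(x))$, outputs a circuit with expected error at most $\eta$ in time $\mathrm{poly}(N,1/\eta)$. Call it *individually learnable* if the same holds for predicting $\mathbf 1\{r(x)=j\}$, given $j$ and pairs $(x,\mathbf 1\{r(x)=j\})$. Individual learnability implies joint learnability. Let $\alpha(\mathcal R)$ be the infimum of the attainable exponents.

**Theorem 2.** *For every class $\mathcal R$, with no hardness assumption,*

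$$\alpha(\mathcal R)=\begin{cases}0&\text{if $\mathcal R$ is individually learnable,}\\ 1/2&\text{if it is jointly but not individually learnable,}\\ 1&\text{if it is not jointly learnable.}\end{cases}$$

*In the first case, an efficient system has regret $\mathrm{poly}(N,\log T)$.*

Sections 4.3–4.5 prove Theorem 1, and Section 4.6 proves Theorem 2.

### 4.3 A Hard Team

Throughout, $n$ is large. Fix a unit vector $s$, and set

$$L(g)=\sqrt n\,\langle s,g\rangle,\qquad \delta=\frac1{40n},\qquad P=1+4\delta .$$

Let $\mathcal G$ be the standard Gaussian conditioned on $\|g\|\le2\sqrt n$. All sets below are subsets of this ball, on which $|L|\le2n$.

The team consists of a classifier $\bot$ and humans indexed by $J=\{-2n,\dots,2n\}$. Define

$$S_j=\{|L-j|\le\delta\},\qquad S=\bigcup_{j\in J}S_j,\qquad C=\{\operatorname{dist}(L,\mathbb Z)\ge2\delta\}.$$

Thus $S=\{\operatorname{dist}(L,\mathbb Z)\le\delta\}$. The specialist is $j$ on $S_j$ and $\bot$ on $C$. For a small $\varepsilon>0$, draw $g$ from the distribution $\nu$ proportional to $f\,d\mathcal G$, where

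$$f=\mathbf 1_C+\varepsilon\mathbf 1_S .$$

The system sees the features

$$\varphi(g)=\frac1{\sqrt3}\Big(\frac{gg^\top}{4n},\ \frac g{2\sqrt n},\ 1\Big),$$

which have norm at most one.

**Lemma 1.** *This router is linear with margin $n^{-5}$. Moreover, $\mathcal G(C)\ge1/2$ and $\varepsilon/(30n)\le\nu(S)\le\varepsilon$.*

*Proof.* Give $\bot$ the score $0$, and give $j$ the score

$$2\delta^2-(L-j)^2=v_j\cdot\varphi(g),\qquad v_j=\sqrt3\,\big(-4n^2ss^\top,\ 4nj\,s,\ 2\delta^2-j^2\big).$$

On $S_j$, the score of $j$ is at least $\delta^2$ and all other scores are at most $0$. On $C$, every human has score at most $-2\delta^2$. Since $\|v_j\|\le17n^2$, normalization gives margin at least $\delta^2/(17n^2\sqrt{4n+1})\ge n^{-5}$.

Under the unconditioned Gaussian, $L\sim\mathcal N(0,n)$, so $L\bmod1$ has density $1\pm e^{-\Omega(n)}$. The conditioning removes mass $e^{-\Omega(n)}$. Hence $\mathcal G(S)=2\delta\pm e^{-\Omega(n)}$ and $\mathcal G(C)=1-4\delta\pm e^{-\Omega(n)}$, which gives the remaining claims. ∎

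The phase $L\bmod1$ tells us whether an instance needs a human, but not which human. To simulate the humans' answers, we use a second family of slabs, with period $P$:

$$V_j=\{\operatorname{dist}(L-j,\,P\mathbb Z)\le\delta\},\qquad j\in J.$$

As on a vernier scale, $V_j$ lines up with $S$ at exactly one position.

**Lemma 2.** *The sets $V_j$ are pairwise disjoint, $S_j\subseteq V_j$, and $V_j\setminus S_j\subseteq C$.*

*Proof.* For $g\in V_j$, write

$$L=j+iP+\xi=(j+i)+(4\delta i+\xi),\qquad i\in\mathbb Z,\quad |\xi|\le\delta.$$

Since $|L|,|j|\le2n$, we have $|i|\le4n$, so $|4\delta i+\xi|\le0.4+\delta<1/2$. Thus $j+i$ is the integer nearest to $L$. The offset $4\delta i+\xi$ determines $i$, and hence $j$. The case $i=0$ is exactly $g\in S_j$. If $i\ne0$, the offset has magnitude at least $3\delta$, so $g\in C$. ∎

### 4.4 Simulation of the Team

A *tag* is an element $\tau\in\{\bot,*\}\cup J$. It is a claim about who the specialist is, with $*$ meaning "some human". Define the weights

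$$f_\bot=\mathbf 1_C,\qquad f_*=\varepsilon\mathbf 1_S,\qquad f_j=\varepsilon\mathbf 1_{V_j}.$$

**Lemma 3.** *There is a procedure, running in expected polynomial time and not knowing $s$, that turns samples into a pair $(g,\tau)$ with the following properties.*

1. *On noiseless CLWE samples ($\beta=0$), the law of $(g,\tau)$ is proportional to $f_\tau(g)\,\mathcal G(dg)$.*
2. *On null samples, $\tau$ is independent of $g$, and $\Pr(\tau\in J)\le\varepsilon\Pr(\tau=\bot)$.*
3. *In both cases, $\Pr(\tau\ne\bot)\le4\varepsilon$.*
4. *Runs using at most $R$ samples, with noise $\beta$ and with no noise, can be coupled to agree with probability $1-O(R\beta)$.*

*Proof.* Discarding samples outside the ball gives $g\sim\mathcal G$ together with $L(g)\bmod1$.

To obtain $L(g)\bmod P$ instead, first multiply both components of a sample by $P$. The new vector $g$ has law $\mathcal N(0,P^2I_n)$. Accept it with probability $\exp(-(1-P^{-2})\|g\|^2/2)$. The accepted vector is standard Gaussian, and the acceptance probability is $P^{-n}\ge e^{-1/10}$. Then restrict to the ball. These steps depend only on the vector, so null phases remain uniform and independent.

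Now choose $\tau$ uniformly. Obtain $g\sim\mathcal G$ with its phase modulo $1$ if $\tau\in\{\bot,*\}$, and modulo $P$ otherwise. Evaluate $f_\tau$ from the phase, keep the pair with that probability, and otherwise restart. This gives (1).

On null samples, the keeping probabilities are $1-4\delta$ for $\bot$, $2\delta\varepsilon$ for $*$, and $2\delta\varepsilon/P$ for each $j$, independently of $g$. Since $2\delta|J|\le1/4$, this gives (2) and the null case of (3). The other case of (3) follows from $\mathcal G(C)\ge1/2$ and the disjointness of the $V_j$. In either case a trial succeeds with probability $\Omega(1/n)$.

For (4), each original phase is used only to test membership in one arc of the circle, chosen before the sample is drawn. The noiseless phase has bounded density, so the noise changes this test with probability $O(\beta)$. ∎

Fix an efficient system. We enforce its time bound and the rules of Section 3.2 on all inputs. Call an instance *probed* if any human is consulted on it, by assignment or as an extra prediction. The tag $\bot$ is always *compatible* with the system's action. The tag $*$ is compatible only if the instance is not probed. A tag in $J$ is compatible only if it is probed.

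**The simulator.** For each batch:

1. Draw $B$ independent pairs $(g_i,\tau_i)$ using Lemma 3.
2. Run the system on the features $\varphi(g_i)$, from its saved state and with fresh random bits.
3. If any tag is incompatible, restore the saved state and return to step 1.
4. Otherwise, declare each expert consulted on instance $i$ right with probability $a$ if that expert is $\tau_i$, and with probability $b$ if not.

A batch whose tags are all $\bot$ is never rejected. If $B\varepsilon\le1/8$, each attempt therefore succeeds with probability at least $1/2$.

A *transcript* records the vectors $g_i$, the system's random bits and the outcomes in the accepted batches. It does not record the tags. The *real run* is the system's interaction with the team of Section 4.3. Let $\Lambda=1$ if $b=0$, and $\Lambda=\frac{a(1-b)}{b(1-a)}$ if $0<b<a<1$.

**Lemma 4.** *Suppose $B\varepsilon\Lambda\le1/8$. Let $m$ be the expected number of batches containing a probed instance in the real run. The total variation distance between the real transcript and the transcript simulated from noiseless CLWE samples is at most $2B\varepsilon\Lambda\,m^\theta$.*

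*Proof.* Fix the transcript before some batch. Let $\mu$ be the real law of that batch, and let $\pi$ be the probability under $\mu$ that it contains a probed instance.

The vectors and random bits determine who is consulted. Write $p_i(y\mid\tau)$ for the probability of outcomes $y$ on instance $i$ under tag $\tau$. With respect to $\mathcal G^B$ and the law of the random bits, the real density is proportional to

$$\prod_i f(g_i)\,p_i(y_i\mid r(g_i)).$$

The simulated density is proportional to the product over $i$ of

$$\sum_{\tau\text{ compatible}}f_\tau(g_i)\,p_i(y_i\mid\tau)
=f(g_i)\Big[p_i(y_i\mid r(g_i))+\varepsilon\,\mathbf 1\{i\text{ probed}\}\sum_{j\in J}\mathbf 1_{V_j\setminus S_j}(g_i)\,p_i(y_i\mid j)\Big].\tag{1}$$

We check (1) using Lemma 2:

- If $g_i\in S_j$ and $i$ is probed, only the tag $j$ contributes.
- If $g_i\in S_j$ and $i$ is not probed, only $*$ contributes. Only the classifier is consulted, so $p_i(\cdot\mid *)=p_i(\cdot\mid j)$.
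- If $g_i\in C$, the tag $\bot$ gives the first term and the tags in $J$ give the second.
- Otherwise both sides vanish.

Thus the simulated law is $(\mu+\Xi)/(1+|\Xi|)$ for a nonnegative measure $\Xi$ of total mass $|\Xi|$. The sum over $j$ in (1) has at most one nonzero term, so

$$|\Xi|\le\big((1+\varepsilon)^B-1\big)\pi\le2B\varepsilon\pi .$$

The two laws for this batch are therefore within $2B\varepsilon\pi$ in total variation. Coupling the runs until their first disagreement gives the bound $2B\varepsilon m$. This proves the case $b=0$.

Now let $0<b<a<1$. Changing the tag from $\bot$ to $j$ changes the outcome distributions of only these two experts, so $p_i(y\mid j)\le\Lambda\,p_i(y\mid\bot)$. Hence $d\Xi=F\,d\mu$, where

$$0\le F\le(1+\varepsilon\Lambda)^B-1\le2B\varepsilon\Lambda,$$

and $F=0$ unless some instance is probed. Using $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$, we get

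$$\mathrm{KL}\Big(\mu\,\Big\|\,\frac{\mu+\Xi}{1+|\Xi|}\Big)=\ln(1+\mathbb E_\mu F)-\mathbb E_\mu\ln(1+F)\ \le\ \tfrac12\mathbb E_\mu F^2\ \le\ 2(B\varepsilon\Lambda)^2\pi .$$

By the chain rule, the divergence between the transcripts is at most $2(B\varepsilon\Lambda)^2m$. Pinsker's inequality gives total variation at most $B\varepsilon\Lambda\sqrt m$. ∎

### 4.5 Proof of Theorem 1

Proposition 2 gives the upper bounds. The lower bound for $Q=0$ follows from the one for $q=0$.

Suppose that an efficient system has regret at most $\mathrm{poly}(N)\,T^\alpha$ with $0\le\alpha<\alpha^*$. Fix a rational $\alpha'\in(\alpha,\alpha^*)$. Use the hard team, with $B\le\mathrm{poly}(n)$ and $H_{t,\bot}=B$, so that $N=\mathrm{poly}(n)$. Set

$$T=n^\kappa,\qquad \varepsilon=T^{\alpha'-1},\qquad M=\Big\lfloor\frac{\varepsilon T}{100n}\Big\rfloor .$$

Here $\kappa$ is a large constant. Each quantity that we need to vanish below is bounded by a fixed polynomial in $n$ times a negative power of $T$, so one choice of $\kappa$ suffices for all of them. In particular, $M\to\infty$ and $nB^2\varepsilon\to0$.

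Call an instance *deferred* if it is assigned to a human. Our distinguisher runs the simulator. It accepts if there are at least $M$ deferred instances and at least half of the first $M$ carry tags in $J$.

**The real run.** The regret is $o(M)$. A batch with at most one instance in $S$ can be routed perfectly, so the expected number of unavoidable misroutes is at most $TB^2\varepsilon^2=o(M)$. By Markov's inequality, at most $M/2$ instances are misrouted, with probability $1-o(1)$.

By Lemma 1, the number of instances in $S$ is binomial with mean at least $3M$. It is therefore at least $2M$ with probability $1-o(1)$. An instance in $S$ that is not deferred is misrouted, and so is a deferred instance outside $S$. Hence the following event $\mathcal E$ has probability $1-o(1)$: at least $M$ instances are deferred, and at least half of the first $M$ lie in $S$.

**CLWE samples.** Every probed instance uses spare capacity, is misrouted, or lies in $S$. Thus

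$$m\le Q+o(M)+\varepsilon BT\le T^q+2BT^{\alpha'} .$$

By Lemma 4, the real and noiseless simulated transcripts are within total variation distance

$$O(B^2)\,\big(T^{\alpha'-1+\theta q}+T^{(1+\theta)\alpha'-1}\big)=o(1).$$

Both exponents are negative because $\alpha'<\alpha^*$. So $\mathcal E$ also has probability $1-o(1)$ in the noiseless simulation. There, a deferred instance in $S$ must carry a tag in $J$, so the distinguisher accepts on $\mathcal E$.

Stop the simulation and reject after a sufficiently large polynomial number $R$ of samples. This changes the acceptance probability by $o(1)$, and $R$ does not depend on $\beta$. Now choose $\beta=n^{-c}$ with $R\beta=o(1)$. By Lemma 3(4), the distinguisher accepts CLWE samples with probability $1-o(1)$.

**Null samples.** Proposed tags are now independent of the vectors. Condition on the past, and on the vectors and random bits of an accepted batch. Each tag then has its original law restricted to the compatible tags. By Lemma 3(2), a deferred instance has a tag in $J$ with probability at most $\varepsilon$. The expected number of such tags among the first $M$ deferred instances is at most $\varepsilon M$. The distinguisher therefore accepts with probability at most $2\varepsilon=o(1)$.

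This contradicts Assumption 1. ∎

When $Q=0$, the classifier is never consulted on a probed instance. Lemma 4 then holds with $\Lambda=a/b$ and $\theta=1/2$ even if $a=1$. The exponent $2/3$ therefore also applies to experts who are perfect within their specialty and guess elsewhere, in the spirit of the synthetic experts of [4].

### 4.6 Varying the Expert Pool: Proof of Theorem 2

We use two standard consequences of boosting and Occam's razor [23, 24, 25].

First, a binary class is efficiently learnable if, for every distribution, one can efficiently achieve error $1/2-1/\mathrm{poly}(N)$.

Second, for an efficiently learnable binary or multiclass class, one can fit any $m$ correctly labeled examples in polynomial time, with probability at least $1-1/m$, by a circuit of $\mathrm{poly}(N,\log m)$ bits. Consequently, suppose we draw $m$ instances and train on those that fall in a region fixed in advance. The misclassified part of that region has expected mass at most $\eta_m=\mathrm{poly}(N,\log m)/m$.

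The theorem follows from four implications.

**An exponent below $1$ implies joint learnability.** Labeled examples let us simulate the feedback. The system's assignment rule in a uniformly random round has expected error at most $\mathrm{poly}(N)\,T^{\alpha-1}$. This is at most $\eta$ for some $T=\mathrm{poly}(N,1/\eta)$.

**Joint learnability implies $\alpha(\mathcal R)\le1/2$.** Assign $m=\lceil\sqrt T\rceil$ instances at random. Each reveals its label with probability $1/K$, independently of the instance. Fit the revealed labels. A circuit with error $\eta$ is contradicted by each instance with probability $\eta/K$, so Occam's argument gives expected error $\mathrm{poly}(N,\log m)/m$. Deploying this circuit gives regret $\mathrm{poly}(N,\log T)\sqrt T$.

**Individual learnability implies regret $\mathrm{poly}(N,\log T)$.** This is an i.i.d. analogue of the one-versus-rest algorithm in [11]. Work in epochs with $m=2,4,8,\dots$. An epoch starts from a router $\rho$, which is arbitrary in the first epoch. Put $\rho_i(x)=\rho(x)+i-1\bmod K$.

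The epoch has $K$ stages of $m$ instances each. Stage $i$ produces a binary function $h_i$. Say that $x$ *reaches step $i$* if $h_1(x)=\dots=h_{i-1}(x)=0$. During stage $i$, assign such instances to $\rho_i(x)$, and all others to $\rho(x)$.

For each $j$, the instances that reach step $i$ and have $\rho_i(x)=j$ reveal $\mathbf 1\{r(x)=j\}$. Train on each of these $K$ regions and combine the results into $h_i$. The set of instances that reach step $i$ and have $h_i(x)\ne\mathbf 1\{r(x)=\rho_i(x)\}$ has expected mass at most $K\eta_m$.

The next router outputs $\rho_i(x)$ for the first $i$ with $h_i(x)=1$, and is arbitrary if there is none. Its expected error is at most $K^2\eta_m$. It calls the previous router once, so evaluation takes polynomial time.

During an epoch, an instance can be misrouted only if $\rho$ errs on it or $h_1$ does. Each epoch after the first therefore costs at most

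$$Km\,(K^2\eta_{m/2}+K\eta_m)=\mathrm{poly}(N,\log m).$$

There are $O(\log T)$ epochs.

**An exponent below $1/2$ implies individual learnability.** Choose $T=\mathrm{poly}(N)$ and $M\ge1$ such that the regret is at most $M$ and $T\ge96M^2$. Set $\varepsilon=1/(6M)$.

Fix $j$ and a distribution of binary-labeled examples. If the label probabilities differ from $1/2$ by more than $1/(8T)$, a constant is a weak predictor. Otherwise we can efficiently sample the conditional distributions $D_1$, on $\{r=j\}$, and $D_0$, on $\{r\ne j\}$. Run the system on $(1-\varepsilon)D_1+\varepsilon D_0$.

Let $\sigma$ be the first round in which an instance from $D_0$ is assigned to an expert other than $j$. Before round $\sigma$, the binary labels determine all feedback, so we can simulate the system exactly.

If $\sigma>T$, every instance from $D_0$ is misrouted. Their number has mean $\varepsilon T\ge16M$, so by Chebyshev's inequality it is below $8M$ with probability at most $1/4$. The system misroutes $8M$ or more instances with probability at most $1/8$. Hence $\Pr(\sigma\le T)\ge1/2$.

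Given the system's state at the start of round $t$, let $u_t$ and $u'_t$ be its probabilities of choosing an expert other than $j$ under $D_0$ and $D_1$, respectively. Then

$$\mathbb E\sum_{t\le\min(\sigma,T)}u_t=\frac{\Pr(\sigma\le T)}\varepsilon\ge3M,\qquad \mathbb E\sum_{t\le\min(\sigma,T)}u'_t\le\frac M{1-\varepsilon}\le2M .$$

Choose $t$ uniformly. If $t\le\sigma$, output the predictor "the system assigns $x$ to $j$ in round $t$", with its random bits fixed. Otherwise output a constant.

On the balanced mixture of $D_0$ and $D_1$, the expected error is at most $1/2-M/(2T)$. On the given distribution it is therefore at most $1/2-3/(8T)$. Polynomially many repetitions and validation, with the two constants included as candidates, give a weak learner. Boosting completes the proof. ∎

**Corollary 2.** *For affine routers on $\{0,1\}^N$ with $K$ experts, with no ties and no margin requirement, the exponent is $0$ if intersections of $K-1$ halfspaces are efficiently learnable, and $1/2$ otherwise.*

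*Proof.* Linear programming and Occam's razor give joint learnability. Each specialty is an intersection of $K-1$ halfspaces. Conversely, every such intersection is a specialty: give one expert the score zero, let each other expert's score measure the violation of one halfspace, and perturb the scores to remove ties. Apply Theorem 2. ∎

Daniely and Vardi [26] show that intersections of $\omega(1)$ halfspaces are not efficiently learnable, assuming local pseudorandom generators with polynomial stretch. Under that assumption the exponent is $1/2$ for any growing team. For $K=3$, determining it is equivalent to the open problem of learning intersections of two halfspaces (see [27]).

## 5 Conclusions and Future Work

For linear routers, one prediction per instance carries enough information for logarithmic regret, but under Assumption 1 no efficient system can extract it. Random assignment followed by training has the optimal regret exponent. Spare capacity improves that exponent only once it exceeds $T^{1/2}$ predictions, or $T^{2/3}$ for noisy experts.

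The timing of extra predictions matters. For a noiseless team with $B=1$, suppose that a second opinion may be requested *after* an error is observed. Asking a random expert then produces a Perceptron update with probability $1/K$. The expected numbers of errors and of second opinions are both at most $2K/\gamma^2$. In this regime, reviewing known errors is far more valuable than duplicating reviews in advance.

Our results have limitations. They are worst-case statements and do not predict performance on FiFAR itself. The upper bounds assume one specialist per instance and no absences. The hard team grows with the dimension, and we have not optimized the polynomial factors. The main open questions are the exponent for teams of constant size and a version of Theorem 2 for noisy experts.
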